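# Phase-Locked Barrier Control for Asymptotic Tracking of Unknown Nonlinear Systems under Strictly Feasible State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unknown high-order MIMO nonlinear systems whose input is confined to a given box. The dynamics need not be control-affine, and the control directions may be unknown and may change. We require local Lipschitz continuity, boundedness and uniform continuity in time, and bounded-input bounded-state internal dynamics. We introduce Phase-Locked Barrier Control (PLBC), a smooth law with one integrator. Within the given input limits, it enforces any finite set of regular state constraints that keep the state bounded and satisfy a uniformly strict Nagumo condition. For control-affine systems, the non-strict condition is necessary for invariance even when the model is known. An extension keeps the tracking error in a prescribed tube and drives it to zero for every bounded regular reference that is strictly feasible on that tube. Its adaptive gain may diverge in general, but is bounded for control-affine systems under a square-integrability condition. Finally, for plants with a uniform actuator margin on the whole state space, tracking from every initial state is possible if a lower bound on the margin is known. First-order systems do not need this bound. For every higher order, no finite-dimensional locally Lipschitz controller can do without it.

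## I. Introduction

A feedback controller must respect limits on the state and on the input, often with little knowledge of the dynamics. When a model is available, the constraints that can be enforced are described by Nagumo's condition [1]: at each boundary point, some admissible input must prevent the state from leaving. A basic question for model-free control is how much more actuator authority, or how much more structure, is needed when the model is unknown.

Funnel control and Prescribed Performance Control [2]–[4] enforce error bounds without a model, using high-gain feedback. Asymptotic tracking has been obtained by shrinking the funnel to zero [5] and, for single-input systems with known input sign and large enough gains, by integrating the sign of the error [6]. The starting point of this paper is Verginis's Barrier Integral Control (BRIC) [7], which achieves asymptotic tracking for MIMO systems with smooth feedback. BRIC requires an input matrix with positive definite symmetric part and a square-integrability condition along the reference. Its saturated version is guaranteed above an unspecified saturation level that depends on the plant and the initial state. Unknown control directions and arbitrary references are left open in [7]. The dither method of [8] allows both, with semiglobal practical guarantees for unconstrained single-input systems.

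Input limits have mainly been treated in two ways. The first keeps the specification and derives sufficient saturation levels from norm bounds on the dynamics [9]–[11]. The second keeps the saturation level and relaxes the specification, by widening the funnel or modifying the reference [12]–[14]. The recent work [14] assumes that the whole plant is bounded-input bounded-state stable, and identifies feasibility for other plants with coupled input channels as an open issue.

This paper shows that, under the regularity assumptions of Sec. II, *any* positive margin over the model-based feasibility condition suffices, with no assumption on control directions. There are three results.

1. One smooth law, which measures only a scalar barrier, enforces state constraints that keep the state bounded and satisfy a uniformly strict Nagumo condition (Theorem 1).
2. An extension achieves asymptotic tracking, in a tube that is never widened, whenever the reference is strictly feasible on that tube. For control-affine systems that satisfy the square-integrability condition of [7], its gain is bounded (Theorem 2).
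3. For plants with a uniform margin on the whole state space, a known lower bound on the margin suffices for tracking from every initial state. Among finite-dimensional locally Lipschitz controllers, this knowledge can be dropped exactly when the system has order one (Theorem 3).

Several ingredients have earlier sources. The combination of a reciprocal barrier with error integrals comes from [7]. Oscillating functions of a proportional-integral signal were used for unknown input signs in [15], [16], a cost placed in the phase of a cosine in [17], and a probing function of a barrier in [4]. Dense search over controllers goes back to [18]. We also use an integral sliding variable [19], low-gain scaling [20], and the chattering approximation of relaxed controls [21]. The new step is Lemma 1. It shows that the phase of a search through the whole input set advances at a bounded average rate, and that this bounds the barrier.

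Sec. II states the problem. Secs. III, IV and V contain the three results. Sec. VI gives two examples and Sec. VII concludes.

## II. Problem Formulation

Consider the system

$$
\begin{aligned}
\dot x_i&=x_{i+1},\qquad i\in\{1,\dots,k-1\},\\
\dot x_k&=f(x,z,t,u),\\
\dot z&=F_z(x,z,t),
\end{aligned}\tag{1}
$$

where $k\ge1$, $x=[x_1^\top,\dots,x_k^\top]^\top\in\mathbb R^{kn}$ is measured, $z\in\mathbb R^{n_z}$ is not, and $f$, $F_z$ are unknown. The input must lie in $U:=[-1,1]^m$. Any other box reduces to this one by an affine change of the input. We call (1) *control-affine* if $f=F(x,z,t)+G(x,z,t)u$. For $k=1$ and $n_z=0$, (1) is a general nonlinear control system. We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and $\operatorname{conv}$ for the convex hull.

The first objective is to enforce the state constraints

$$
h_i(x(t),t)>0,\qquad i\in\{1,\dots,N\},\quad t\ge0. \tag{2}
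$$

The second is asymptotic tracking of a reference $x_{\rm d}$ with a prescribed transient. We set $\bar x_{\rm d}:=[x_{\rm d}^\top,\dots,(x_{\rm d}^{(k-1)})^\top]^\top$ and $e=[e_1^\top,\dots,e_k^\top]^\top:=x-\bar x_{\rm d}$.

**Assumption 1.** For $(x,z)$ in any compact set, $t\ge0$ and $u\in U$, the maps $f$ and $F_z$ are bounded, uniformly continuous, and Lipschitz in $(x,z,u)$ uniformly in $t$.

**Assumption 2.** For every $b>0$ there is $b'>0$ such that, for every $T$, the bounds $\|z(0)\|\le b$ and $\|x\|\le b$ on $[0,T)$ imply $\|z\|\le b'$ on $[0,T)$.

**Assumption 3.** The functions $h_i$ are $C^1$, and their first derivatives are bounded and uniformly continuous for $x$ in any compact set and $t\ge0$. The reference is $C^k$, $\bar x_{\rm d}$ is bounded, and $x_{\rm d}^{(k)}$ is bounded and uniformly continuous.

None of the bounds in these assumptions is known to the controller, and there is no growth condition. Assumption 2 is the property of the internal dynamics that is used in [7]. Uniform continuity in $t$ is an addition to the hypotheses of [7]. It ensures that a useful input value stays useful for some unknown positive time.

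## III. Phase-Locked Barrier Control

Let $H_i(x,z,t,u)$ be the derivative of $h_i$ along (1). Let $\mathcal C$ be a compact set that contains $(x(t),z(t))$ for as long as (2) holds. By Assumption 2, such a set exists whenever the constraints keep $x$ bounded. This includes bounded funnels on the filtered errors of [7].

We call the constraints *strictly feasible* if there is $\delta>0$ with the following property. For every $t\ge0$ and every $(x,z)\in\mathcal C$ at which all $h_i(x,t)$ are positive, some $v\in U$ satisfies

$$
H_i(x,z,t,v)\ge\delta\quad\text{for all } i \text{ with } h_i(x,t)\le\delta. \tag{3}
$$

This is an inward-pointing condition of the kind used in [22]. Neither $\delta$ nor $v$ is known.

**Step I.** Choose rationally independent $\omega_1,\dots,\omega_m>0$ and define

$$
c(\vartheta):=[\cos\omega_1\vartheta,\dots,\cos\omega_m\vartheta]^\top\in U .
$$

For every $\varepsilon>0$ there is $L(\varepsilon)>0$ such that

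$$
\forall\vartheta_0\in\mathbb R,\ \forall v\in U,\ \ \exists\vartheta^*\in(\vartheta_0,\vartheta_0+L(\varepsilon)]:\quad\|c(\vartheta^*)-v\|\le\varepsilon. \tag{4}
$$

Indeed, by Kronecker's theorem the points $(\omega_1\vartheta,\dots,\omega_m\vartheta)$, $\vartheta>0$, are dense in the torus. By compactness a finite piece of this orbit is $\varepsilon$-dense, and so are its translates.

**Step II.** Define the reciprocal barrier $\chi:=\sum_{i=1}^N1/h_i(x,t)$.

**Step III.** Define the PLBC law

$$
u=c(\chi+\tau),\qquad\dot\tau=\chi,\qquad\tau(0)=0. \tag{5}
$$

The state $\tau$ enters only through the angles $\omega_j\tau$ modulo $2\pi$. It is stored on the torus and counted as bounded in that sense.

***Control design philosophy.*** The phase $\vartheta:=\chi+\tau$ satisfies $\dot\vartheta=\dot\chi+\chi$. It therefore cannot move forward through a value at which $\dot\chi<-\chi$. Near the boundary, every inward-pointing input has this property, and by (4) such an input always lies a bounded distance ahead. The phase stays locked behind it until the plant has changed. Hence $\chi+\int\chi$ grows at a bounded average rate, which is incompatible with $\chi$ staying large. The next lemma, proved in the Appendix, makes this precise. Its time variable is called $\sigma$ because we later rescale time.

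**Lemma 1.** *Let $\chi$ be a positive $C^1$ function on an interval $I$, let $\tau'=\chi$ and $\vartheta=\chi+\tau$, and let $\varepsilon,\chi_0>0$. Suppose that for every $a\in I$ there is $v\in U$ such that, for all $\sigma\in I\cap[a,a+\varepsilon]$,*

$$
\chi(\sigma)\ge\chi_0\ \text{ and }\ \|c(\vartheta(\sigma))-v\|\le\varepsilon\quad\Longrightarrow\quad\chi'(\sigma)<-\chi(\sigma). \tag{6}
$$

*Then, with $L=L(\varepsilon)$ and for all $\sigma_0\le\sigma$ in $I$,*

$$
\chi(\sigma)\le L+\max\{\chi_0,\ 1+L/\varepsilon,\ \chi(\sigma_0)-(\sigma-\sigma_0)\}. \tag{7}
$$

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $h_i(x(0),0)>0$ for all $i$. Suppose that a compact set $\mathcal C$ as above exists and that the constraints are strictly feasible in the sense of (3). Then (5) guarantees that*

*(i) the solution exists for all $t\ge0$ and satisfies (2) and $u(t)\in U$;*

*(ii) $\chi(t)\le\bar\chi+\max\{0,\chi(0)-t\}$, where $\bar\chi$ depends on the initial state only through $\mathcal C$ and $\delta$;*

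*(iii) all closed-loop signals and $\dot u$ are bounded.*

**Remark 1 (Sharpness).** Let $N=1$, or let (1) be control-affine. Suppose that some measurable input keeps all $h_i\ge0$ for a short time from $(x,z,t)$. Averaging the $H_i$ over a shrinking time interval gives $v\in U$ with $H_i(x,z,t,v)\ge0$ whenever $h_i(x,t)=0$. This is Nagumo's necessary condition, and it binds every controller, with or without a model. For time-invariant data, the same condition with $>$ in place of $\ge$, at the points of $\mathcal C$ where all $h_i\ge0$, implies (3) by compactness. In that case, not knowing the model costs only the difference between $\ge$ and $>$.

**Remark 2 (Bandwidth).** The law (5) saves actuator amplitude at the expense of speed. The bounds on $\chi$ and $\dot u$ depend on $L(\varepsilon)$, which grows quickly as $m$ increases or the margin decreases. Measurement noise and rate limits are not covered.

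*Proof of Theorem 1.* We verify (6) along the maximal solution and then extend that solution.

**1) Verification of (6).** The closed loop is continuous, and locally Lipschitz in its state, on the open set where all $h_i>0$. Let $J=[0,t_{\max})$ be the maximal interval of existence. On $J$ we have $(x,z)\in\mathcal C$. Hence $\dot x$ and $\dot z$ are bounded, and $|H_i|\le M$ for some $M>0$. By uniform continuity there is $\varepsilon\in(0,\delta/(2M)]$ such that

$$
|H_i(x(t),z(t),t,w)-H_i(x(a),z(a),a,v)|\le\delta/2
$$

whenever $|t-a|\le\varepsilon$ and $v,w\in U$ satisfy $\|w-v\|\le\varepsilon$. Both $M$ and $\varepsilon$ can be chosen uniformly over solutions in $\mathcal C$.

Fix $a\in J$. Let $I_a:=\{i:h_i(x(a),a)\le\delta\}$ and take $v$ from (3). Suppose that $t\in J\cap[a,a+\varepsilon]$ and $\|u(t)-v\|\le\varepsilon$. Then $\dot h_i\ge\delta/2$ for $i\in I_a$, and $h_i>\delta/2$ for $i\notin I_a$. If $\chi\ge2N/\delta$, the smallest $h_i$ is at most $N/\chi\le\delta/2$, so its index lies in $I_a$. Therefore

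$$
\dot\chi=-\sum_i\frac{\dot h_i}{h_i^2}\le-\frac{\delta}{2N^2}\chi^2+\frac{4NM}{\delta^2}.
$$

The right side is less than $-\chi$ for all $\chi\ge\chi_0$, where $\chi_0\ge 2N/\delta$ depends only on $N$, $M$ and $\delta$. This is (6).

**2) Extension to $[0,\infty)$.** Lemma 1 gives (ii) on $J$. Since $h_i\ge1/\chi$, the solution stays in a compact subset of the domain on bounded time intervals, so $t_{\max}=\infty$. Finally, $|\dot\vartheta|\le M\chi^2+\chi$, which bounds $\dot u$. ∎

## IV. Asymptotic Tracking under Input Constraints

Fix $\lambda>0$ and a tolerance $\rho>0$, and define

$$
\Lambda e:=\sum_{\ell=1}^k\binom k\ell\lambda^\ell e_{k+1-\ell}.
$$

Let $A$ be the matrix of the system $\dot e_i=e_{i+1}$, $\dot e_k=-\Lambda e$. All its eigenvalues equal $-\lambda$. The prescribed transient is the tube

$$
\|e(t)-\exp(At)e(0)\|\le\rho. \tag{8}
$$

Let $\mathcal Z$ be a compact set that contains $z(t)$ for as long as (8) holds. Assumption 2 provides one. We call the reference *strictly feasible on the tube* if there is $\delta>0$ such that

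$$
x_{\rm d}^{(k)}(t)-\Lambda e+\delta\mathbb B\subseteq\operatorname{conv}f(\bar x_{\rm d}(t)+e,z,t,U) \tag{9}
$$

for all $t\ge0$, all $z\in\mathcal Z$, and all $e$ in the tube at time $t$. For a square control-affine system with $G^{-1}$ bounded on the tube, (9) says that the feedback-linearizing input stays a positive distance from the saturation limits.

**Step I.** Define

$$
s:=e_k+\hat d,\qquad\dot{\hat d}=\Lambda e,\qquad\hat d(0)=-e_k(0).
$$

Then $s(0)=0$ and $\dot e=Ae+B\dot s$, where $B:=[0,\dots,0,I]^\top$. Integration by parts gives

$$
e(t)-\exp(At)e(0)=Bs(t)+\int_0^tA\exp(A(t-t'))Bs(t')\,{\rm d}t'. \tag{10}
$$

Thus (8) holds for as long as $\|s\|\le\psi_0$, where

$$
\psi_0:=\rho\Big/\Big(1+\int_0^\infty\|A\exp(At)B\|\,{\rm d}t\Big).
$$

**Step II.** Let $\mathcal A$ be the compact convex set of pairs $(p,R)\in\mathbb R^m\times\mathbb R^{m\times n}$ with $p-R\mathbb B\subseteq U$. Choose a dense sequence $(p_j,R_j)_{j\ge1}$ in $\mathcal A$. Choose a smooth map $K\mapsto(p(K),R(K))\in\mathcal A$ that equals $(p_j,R_j)$ on $[j^2,j^2+j]$. Let $\beta_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

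**Step III.** With

$$
\psi:=\frac{\psi_0}K,\qquad\zeta:=\frac s\psi,\qquad\chi:=\frac1{1-\|\zeta\|^2},\qquad\beta:=\beta_0(\chi-K),
$$

define the tracking law

$$
\begin{aligned}
u&=\beta\,c(\chi+\tau)+(1-\beta)\big(p(K)-R(K)\zeta\big),\\
\dot\tau&=\chi/\psi,\qquad\dot K=\|e\|^2/\chi,\qquad\tau(0)=0,\quad K(0)=1.
\end{aligned}\tag{11}
$$

This law is smooth for $\|\zeta\|<1$, and $u\in U$ by convexity. While an error persists, $K$ grows and the controller tries successive affine laws. PLBC takes over near the boundary.

**Theorem 2.** *Let Assumptions 1–3 and the feasibility condition (9) hold. Then (11) guarantees that*

*(i) the solution exists for all $t\ge0$ and satisfies (8) and $u(t)\in U$, and $x$, $z$, $\hat d$ are bounded;*

*(ii) $\lim_{t\to\infty}e(t)=0$.*

*Suppose also that (1) is control-affine and that, for some constants $F_{\rm d}\in\mathbb R^n$ and $G_{\rm d}\in\mathbb R^{n\times m}$, the function*

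$$
r(t):=\|F(\bar x_{\rm d}(t),z(t),t)-x_{\rm d}^{(k)}(t)-F_{\rm d}\|+\|G(\bar x_{\rm d}(t),z(t),t)-G_{\rm d}\|
$$

*is square integrable. Then*

*(iii) $K$ has a finite limit, all closed-loop signals and $\dot u$ are bounded, and $F_{\rm d}+G_{\rm d}u(t)\to0$.*

**Remark 3 (Sharpness).** Suppose that any admissible input achieves $e\to0$. Average $\dot e_k$ over $[t,t+T]$, let $t\to\infty$, and then let $T\to0$. By uniform continuity,

$$
\operatorname{dist}\big(x_{\rm d}^{(k)}(t),\ \operatorname{conv}f(\bar x_{\rm d}(t),z(t),t,U)\big)\to0 .
$$

So (9) with $\delta=0$ and $e=0$ is asymptotically necessary along the realized $z$. Conversely, if $e(0)=0$ and (9) holds just at $e=0$, then uniform continuity gives (9), with margin $\delta/2$, for every small enough $\rho$.

**Remark 4 (Relation to BRIC).** Assumption 4 of [7] implies that $r$ is square integrable. Part (iii) therefore gives asymptotic tracking with bounded signals, as in [7], with no definiteness condition on $G$ or $G_{\rm d}$ and with (9) in place of an unspecified saturation threshold. Parts (i) and (ii) do not use square integrability. Without it, $K$ may diverge and $u$ may oscillate increasingly fast inside $U$.

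*Proof of Theorem 2.* Below, $C$ denotes constants that may change between lines but depend neither on time nor on the index $j$.

**1) Inward inputs.** Let $J=[0,t_{\max})$ be the maximal interval of existence in the domain $\|\zeta\|<1$. On $J$ we have $K\ge1$ and $\|s\|<\psi_0$, so (8) holds and $z\in\mathcal Z$. Hence $x$, $z$, $e$ and their derivatives are bounded, and so is $\hat d=s-e_k$. The function

$$
g(t,v):=f(x(t),z(t),t,v)-x_{\rm d}^{(k)}(t)+\Lambda e(t)
$$

is bounded and uniformly continuous on $J\times U$. It satisfies $\dot s=g(t,u)$ and, by (9), $\delta\mathbb B\subseteq\operatorname{conv}g(t,U)$.

Introduce the time $\sigma:=\int_0^t{\rm d}t'/\psi(t')$, and let a prime on a function denote ${\rm d}/{\rm d}\sigma$. Then $\tau'=\chi$ and $\zeta'=g(t,u)-\dot\psi\zeta$. Since

$$
0\le-\dot\psi=\frac{\psi_0\|e\|^2}{K^2\chi}\le\frac C\chi,
$$

the derivative $\zeta'$ is bounded and

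$$
\chi'=2\chi^2\zeta^\top\zeta'\le2\chi^2\zeta^\top g(t,u)+C\chi. \tag{12}
$$

A linear function has the same minimum on a compact set and on its convex hull. Thus at each $\sigma=a$ there is $v\in U$ with $\zeta^\top g(t,v)+\delta\|\zeta\|\le0$. This expression is uniformly continuous in $(\sigma,v)$, because $\zeta'$ is bounded and ${\rm d}t/{\rm d}\sigma\le\psi_0$. Also, $\chi\ge2$ implies $\|\zeta\|\ge1/\sqrt2$. Hence there is $\varepsilon>0$, independent of $a$, such that

$$
\zeta^\top g(t,w)\le-\delta/2\quad\text{if }\ \sigma\in[a,a+\varepsilon],\ \ \chi\ge2,\ \ w\in U,\ \ \|w-v\|\le\varepsilon. \tag{13}
$$

**2) Proof of (i) and (ii).** Fix $t_1\in J$. On $[0,t_1]$, the inequality $\chi\ge K(t_1)+2$ implies $u=c(\chi+\tau)$. By (12) and (13), condition (6) holds there with $\chi_0=K(t_1)+C$. Since $\chi(0)=1$, Lemma 1 gives

$$
\chi(t)\le K(t)+C_1,\qquad t\in J, \tag{14}
$$

for a constant $C_1$. As $\dot K$ is bounded, $K$, $\chi$ and $\tau$ are bounded on bounded intervals. Therefore $t_{\max}=\infty$, and (i) follows.

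If $K\to\infty$, then $s\to0$, and (10) gives $e\to0$. If $K$ is bounded, then so is $\chi$ by (14), and $\int_0^\infty\|e\|^2=\int_0^\infty\chi\dot K<\infty$. Barbalat's lemma again gives $e\to0$. This proves (ii).

**3) A suitable affine law takes control.** Assume the hypotheses of (iii). The function $r$ is uniformly continuous and square integrable, so $r\to0$. By Assumption 1,

$$
\|g(t,v)-F_{\rm d}-G_{\rm d}v\|\le C\big(r(t)+\|e(t)\|\big),\qquad v\in U. \tag{15}
$$

Letting $t\to\infty$ gives $\delta\mathbb B\subseteq F_{\rm d}+G_{\rm d}U$. In particular, $G_{\rm d}$ has rank $n$. For small $\mu>0$ there is $v\in U$ with $F_{\rm d}+G_{\rm d}v=-\mu F_{\rm d}$. Then $u^*:=v/(1+\mu)$ is interior to $U$, and $F_{\rm d}+G_{\rm d}u^*=0$.

Fix $\kappa>0$ so small that $(u^*,\kappa G_{\rm d}^\top(G_{\rm d}G_{\rm d}^\top)^{-1})\in\mathcal A$. The set $\mathcal A$ has no isolated points, so infinitely many $j$ satisfy

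$$
\|F_{\rm d}+G_{\rm d}p_j\|\le\kappa/8,\qquad\|M_j-\kappa I\|\le\kappa/8,\qquad M_j:=G_{\rm d}R_j. \tag{16}
$$

Suppose, for a contradiction, that $K\to\infty$. For such a $j$, let $t_j$ and $\bar t_j$ be the first times at which $K=j^2$ and $K=j^2+j$. Since $t_j\to\infty$, we may take $j$ so large that the right side of (15) is at most $\kappa/8$ after $t_j$. On $[t_j,\bar t_j]$, whenever $\chi\ge2$,

$$
\zeta^\top g(t,p_j-R_j\zeta)\le\frac\kappa4-\frac{7\kappa}8\|\zeta\|^2\le-\frac\kappa8 .
$$

The function $g$ is affine in its second argument. Hence, whenever (13) applies with $w=c(\chi+\tau)$, we have

$$
\zeta^\top g(t,u)\le-\min\{\delta/2,\kappa/8\},
$$

*whatever the value of $\beta$*. By (12), condition (6) holds on this interval with $\varepsilon$ and $\chi_0$ independent of $j$.

By (14), $\chi(t_j)\le j^2+C_1$. Moreover $\psi\le\psi_0/j^2$ after $t_j$, so $\sigma$ advances by at least $j^2+C_1$ during the time $T_0:=\psi_0(1+C_1)$. Lemma 1 now gives $\chi\le C$ on $J_j:=[t_j+T_0,\bar t_j]$. For large $j$, it follows that $\beta=0$ on $J_j$.

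**4) Proof of (iii).** Let $E_j:=\int_{J_j}\|e\|^2$, with $E_j=0$ if $J_j$ is empty. Define

$$
\zeta_j^*:=M_j^{-1}(F_{\rm d}+G_{\rm d}p_j),\qquad\tilde\zeta:=\zeta-\zeta_j^* .
$$

By (16), $\|\zeta_j^*\|\le1/7$. On $J_j$, the bounds (15) and $|\dot\psi|\le C\|e\|$ give

$$
\psi\dot{\tilde\zeta}=-M_j\tilde\zeta+d,\qquad\|d\|\le C(r+\|e\|).
$$

Since $\dot\psi\le0$, Young's inequality yields

$$
\frac{\rm d}{{\rm d}t}\big(\psi\|\tilde\zeta\|^2\big)\le-\kappa\|\tilde\zeta\|^2+C(r^2+\|e\|^2).
$$

Therefore $\int_{J_j}\|\tilde\zeta\|^2\le C(1+E_j)$.

Next, $s=\psi\tilde\zeta+\psi\zeta_j^*$. The uniformly bounded variable $\eta:=e-B\psi\tilde\zeta$ thus satisfies

$$
\dot\eta=A\eta+AB\psi\tilde\zeta+B\dot\psi\zeta_j^* .
$$

Here $A$ is Hurwitz, $\psi\le\psi_0/j^2$, and $\int_0^\infty\dot\psi^2\le\psi_0\sup|\dot\psi|$. The $L^2$ estimate for this linear system gives

$$
E_j\le C+Cj^{-4}\int_{J_j}\|\tilde\zeta\|^2\le C+Cj^{-4}(1+E_j).
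$$

Since $E_j$ is finite, $E_j\le C$ for large $j$. But then

$$
j=K(\bar t_j)-K(t_j)\le T_0\sup\|e\|^2+E_j\le C
$$

for arbitrarily large $j$, which is a contradiction.

So the nondecreasing gain $K$ converges. By (14), $\chi$ and $1/\psi$ are bounded, and hence so are $\dot\zeta$, $\dot\tau$ and $\dot u$. It follows that $\dot e_k$ is uniformly continuous, and Barbalat's lemma gives $\dot e_k\to0$. Together with (15), this gives $F_{\rm d}+G_{\rm d}u\to0$. ∎

## V. Global Tracking and the Actuator Margin

We say that the plant has *margin* $\delta>0$ if

$$
x_{\rm d}^{(k)}(t)+\delta\mathbb B\subseteq\operatorname{conv}f(x,z,t,U)\qquad\text{for all }(x,z,t). \tag{17}
$$

To determine whether a controller needs to know $\delta$, consider all laws

$$
\dot\xi=\Phi(t,x,\xi),\qquad u=\Psi(t,x,\xi)\in U, \tag{18}
$$

where $\Phi$ and $\Psi$ are locally Lipschitz on a relatively open subset of $\mathbb R_{\ge0}\times\mathbb R^{kn}\times\mathbb R^q$. The dimension $q$ is arbitrary, and the law may depend on $x(0)$. The state $\xi$ need not be bounded, and $\xi(0)$ may be random. Barrier laws and Nussbaum-type laws have this form.

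**Theorem 3.** *Consider plants that satisfy Assumptions 1–3 and (17) for some $\delta>0$.*

*(i) For every $k$ and every $x(0)$, one can compute $\lambda$ and $\rho$ from $\delta$ and $e(0)$ alone so that (9) holds and Theorem 2 applies.*

*(ii) If $k=1$, a smooth law that does not use $\delta$ gives $u\in U$ and exponential convergence of $e$ to zero from every initial state. Its gain is unbounded.*

*(iii) Let $k\ge2$, $m=n$ and $x_{\rm d}=0$. There is an initial state from which no law (18) gives, for every such plant and with probability one, a solution on $[0,\infty)$ with bounded $x$. For $n\ge2$, this remains true for the subclass $f=G(x)u$, where $G$ is smooth, $G$ and $G^{-1}$ are bounded, and $G(x)+G(x)^\top$ is positive definite for every $x$.*

**Remark 5 (Source of the obstruction).** A strong input matrix that rotates rapidly with position can imitate a weak actuator. A controller that must accept arbitrarily weak actuators can then be misled indefinitely. The subclass in (iii) satisfies the assumptions of [7]. There is no conflict with [7, Theorem 2], where the saturation level is chosen after the plant and the initial state.

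*Proof.* **1) Known margin.** The first block $w$ of $\exp(At)e(0)$ solves $({\rm d}/{\rm d}t+\lambda)^kw=0$, and $\Lambda\exp(At)e(0)=-w^{(k)}$. Let $\varphi_1,\dots,\varphi_k$ be the standard fundamental solutions of this equation for $\lambda=1$. Then

$$
w(t)=\sum_{i=1}^k\lambda^{1-i}\varphi_i(\lambda t)e_i(0).
$$

For $\lambda\le1$ we obtain $\|w^{(k)}\|\le C_k\lambda\|e(0)\|$, where $C_k:=\sum_i\sup_{t\ge0}|\varphi_i^{(k)}(t)|$. Choose $\lambda\le1$ with $C_k\lambda\|e(0)\|\le\delta/4$, and then $\rho\le\delta/(4\|\Lambda\|)$. On the tube, $\|\Lambda e\|\le\delta/2$, so (9) holds with margin $\delta/2$.

**2) First order.** Set $\zeta=e/\psi$ and $\chi=1/(1-\|\zeta\|^2)$, and use

$$
u=c(\chi+\tau),\qquad\dot\tau=\chi/\psi,\qquad\dot\psi=-\psi/\chi,\qquad\psi(0)=1+\|e(0)\|.
$$

On the maximal interval, $e$ and $\psi$ are bounded and $0\le-\dot\psi\le C/\chi$. The derivation of (12) and (13) therefore applies with $s=e$ and $\Lambda=0$. Lemma 1 gives $\chi\le\bar\chi$ for some constant $\bar\chi$. Hence

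$$
\psi(0)\exp(-t)\le\psi(t)\le\psi(0)\exp(-t/\bar\chi).
$$

The solution is global, and $\|e\|<\psi$ proves (ii).

**3) The plants for (iii).** Let $y$ be the first component of $x_1$. Identify $\mathbb R^2$ with $\mathbb C$, and set $\mathbb D:=\{w\in\mathbb C:|w|\le1,\ \operatorname{Re}w>0\}$. For smooth $\gamma:\mathbb R\to\mathbb D$, let $P_\gamma$ be the plant without internal dynamics given by

$$
f=\begin{cases}\big(\gamma(y)(u_1+{\rm i}u_2),\,u_3,\dots,u_n\big),&n\ge2,\\[2pt]\operatorname{Re}\big(\gamma(y)\exp({\rm i}\pi u)\big),&n=1.\end{cases}
$$

If $\inf|\gamma|>0$, then $P_\gamma$ has margin $\inf|\gamma|$, and for $n\ge2$ it belongs to the stated subclass. In all cases, $\nu:=y^{(k-1)}$ satisfies $|\dot\nu|\le2|\gamma(y)|$.

Start with $y=0$ and $\dot y=\dots=y^{(k-1)}=2$, and with all other components zero. Then $\dot y\ge1$ for as long as $\nu\ge1$. Suppose that a law (18) succeeds almost surely on every $P_\gamma$ with $\inf|\gamma|>0$.

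We construct smooth $\gamma_j:\mathbb R\to\mathbb D$, $j\ge-1$, such that

$$
|\gamma_j(y)|=1\ \text{ for }y\le j,\qquad\gamma_j(y)=\tfrac18\exp(-y)\ \text{ for }y\ge j+1, \tag{19}
$$

and, for $j\ge0$, $\gamma_j=\gamma_{j-1}$ on $(-\infty,j-1]$. Let $\mathcal E_j$ be the event that the solution for $P_{\gamma_j}$ reaches $y=j+1$ and that $\nu>1+\frac14\exp(-j-1)$ up to that time. This is an open condition on $\xi(0)$. We will also arrange that

$$
\Pr(\mathcal E_{j-1}\setminus\mathcal E_j)\le2^{-j-2},\qquad j\ge0. \tag{20}
$$

Take any $\gamma_{-1}$ satisfying (19). Then $\mathcal E_{-1}$ always holds. Now assume that $\gamma:=\gamma_{j-1}$ has been constructed.

**4) The weak actuator cannot brake.** Changing $\gamma$ only on $(j+2,\infty)$ produces a plant with positive margin. Almost surely, therefore, the solution for $P_\gamma$ cannot cease to exist before $y$ reaches $j+2$. On $\mathcal E_{j-1}$, once $y\ge j$ and for as long as $\nu\ge1$,

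$$
\frac{\rm d}{{\rm d}t}\Big(\nu-\tfrac14\exp(-y)\Big)\ge\tfrac14\exp(-y)(\dot y-1)\ge0.
$$

So the inequality $\nu>1+\frac14\exp(-y)$ persists. Almost surely on $\mathcal E_{j-1}$, the solution thus reaches $y=j+2$ at a finite time $T$, with $\dot y\ge1$ throughout. It also satisfies $\nu>1+\frac14\exp(-j-1)$ up to the time at which $y=j+1$.

**5) A strong actuator imitates the weak one.** Divide $[j-1,j]$ into $\ell$ equal cells. The mean $w$ of $\gamma$ on a cell lies in $\mathbb D$. It is a convex combination of the two numbers

$$
\operatorname{Re}w\pm{\rm i}\sqrt{1-(\operatorname{Re}w)^2},
$$

which have modulus one and positive real part. Hence there is a step function $\alpha$, with values in $(-\pi/2,\pi/2)$, such that $\exp({\rm i}\alpha)$ and $\gamma$ have the same mean on every cell.

Choose a smooth $\alpha^\ell:\mathbb R\to(-\pi/2,\pi/2)$ that equals $\arg\gamma$ on $(-\infty,j-1]$ and equals $\alpha$ on $[j-1,j]$ outside a set of measure at most $1/\ell$. Choose a smooth cutoff $b^\ell:\mathbb R\to[0,1]$ that equals $1$ for $y\le j$ and $0$ for $y\ge j+1/\ell$. Then

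$$
\gamma^\ell:=b^\ell\exp({\rm i}\alpha^\ell)+(1-b^\ell)\gamma
$$

takes values in $\mathbb D$, satisfies (19), and agrees with $\gamma$ on $(-\infty,j-1]$. The primitive $\Pi^\ell(y):=\int_{-\infty}^y(\gamma^\ell-\gamma)$ satisfies $|\Pi^\ell|\le6/\ell$.

Fix a solution $Y=(x,\xi)$ from part 4). Choose a compact neighbourhood of its graph over $[0,T]$, inside the domain of (18), on which $\dot y\ge1/2$. This is possible because $\dot y$ is a state component when $k\ge2$. The solution $Y^\ell$ for $P_{\gamma^\ell}$ with the same initial data obeys

$$
\dot Y^\ell=\mathbf F(t,Y^\ell)+\frac{\mathbf G(t,Y^\ell)}{\dot y^\ell}\,\frac{\rm d}{{\rm d}t}\Pi^\ell(y^\ell).
$$

Here $\mathbf F$ is the closed-loop vector field for $P_\gamma$, and $\mathbf G$ is the locally Lipschitz matrix through which $\gamma$ enters.

While $Y^\ell$ stays in the neighbourhood, $\mathbf G/\dot y^\ell$ is bounded and Lipschitz in time, uniformly in $\ell$. Integration by parts shows that the integral of the last term is $O(1/\ell)$. By Gronwall's inequality, $Y^\ell$ exists on $[0,T]$ for large $\ell$ and converges uniformly to $Y$.

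The inequalities in part 4) are strict, and $y$ crosses $j+1$ transversally. Thus, almost surely on $\mathcal E_{j-1}$, the event $\mathcal E_j$ defined with $\gamma^\ell$ holds for all large $\ell$. By dominated convergence, some deterministic $\ell$ gives (20). Set $\gamma_j:=\gamma^\ell$.

**6) The limit plant.** The functions $\gamma_j$ converge to a smooth $\gamma_\infty:\mathbb R\to\mathbb D$, with $\gamma_\infty=\gamma_j$ on $(-\infty,j]$. Since $|\gamma_\infty|\equiv1$, the plant $P_{\gamma_\infty}$ has margin one. By (20), all the events $\mathcal E_j$ hold simultaneously with probability at least $1/2$. On that event, the solution for $P_{\gamma_\infty}$ reaches every level $y=j$, so $x$ is unbounded. This contradicts the assumed success of (18). ∎

## VI. Illustrative Examples

Both examples are analytical. They have $k=1$, $n=m=2$ and the constraint $h=1-\|x\|^2>0$.

First, let

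$$
\dot x=\mu\begin{bmatrix}1&-3\\3&1\end{bmatrix}u,\qquad\mu>0.
$$

The symmetric part of the input matrix is $\mu I$. Consider the barrier law $u=-\chi x$, clipped componentwise to $U$. Near the boundary point $[3,1]^\top/\sqrt{10}$ it gives $u=-[1,1]^\top$, and at that point $x^\top\dot x=2\mu/\sqrt{10}>0$. Solutions that start close enough reach the boundary in finite time, however strong the actuator is. In contrast, (3) holds with $v=-x$, so PLBC enforces the constraint for every $\mu>0$.

Second, let $\dot x=F+Q(t)u$, where $F$ is constant and $Q(t)$ is the rotation by the angle $t$. Since $Q(t+\pi)=-Q(t)$, no fixed input transformation makes the input matrix sign-definite. If $\|F\|<1$, the plant has margin $1-\|F\|$ for $x_{\rm d}=0$, and Theorem 1 and Theorem 3(i),(ii) apply. If $\|F\|>1$, consider a time at which $F$ is normal to an edge of the square $Q(t)U$. At $x=F/\|F\|$, every admissible input gives $x^\top\dot x\ge\|F\|-1>0$, so no controller makes the disc invariant. The threshold $\|F\|=1$ is therefore the same with and without the model.

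## VII. Conclusion

Under Assumptions 1–3, strict feasibility within the given input limits suffices for model-free enforcement of constraints that bound the state, and for asymptotic tracking in a prescribed tube. No control direction is needed. The tracking gain is bounded for control-affine systems under square integrability. For plants with a uniform margin, tracking from every initial state with a law of the form (18) requires prior information exactly when the order is at least two, and a lower bound on the margin is enough. Measurement noise, rate limits and unmatched uncertainties remain to be treated.

## Appendix: Proof of Lemma 1

Suppose first that $\chi\ge\chi_0$ on $[a,b]\subseteq I$, with $b-a\le\varepsilon$. Take $v$ from the hypothesis and $\vartheta^*\in(\vartheta(a),\vartheta(a)+L]$ from (4). If $\vartheta$ reached $\vartheta^*$ in $(a,b]$, then $\vartheta'\ge0$ at the first such time. But (6) gives $\vartheta'=\chi'+\chi<0$ at that time. Hence $\vartheta(b)\le\vartheta(a)+L$.

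Now let $\chi_1:=\max\{\chi_0,1+L/\varepsilon\}$, and suppose that $\chi\ge\chi_1$ on an interval $[a,b]\subseteq I$ of any length. Splitting it into at most $1+(b-a)/\varepsilon$ pieces of length at most $\varepsilon$ gives

$$
\vartheta(b)-\vartheta(a)\le L+\frac L\varepsilon(b-a).
$$

On the other hand, $\tau(b)-\tau(a)\ge(1+L/\varepsilon)(b-a)$. Subtracting,

$$
\chi(b)\le\chi(a)+L-(b-a). \tag{21}
$$

If $\chi(\sigma)\le\chi_1$, then (7) is immediate. Otherwise, let $a$ be the smallest point of $[\sigma_0,\sigma]$ such that $\chi\ge\chi_1$ on $[a,\sigma]$. Either $a=\sigma_0$ or $\chi(a)=\chi_1$. In both cases, (21) with $b=\sigma$ gives (7). ∎
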